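# Beyond Gabor: Thresholding Chirps in a Fixed Frame with a Noncanonical Dual

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a complex chirp $A(t)e^{iN\varphi(t)}$ from $N$ samples in unit white noise, when $A$ and $\varphi$ have known Hölder regularity $s\in[2,3]$. Candès nearly attained the minimax rate $N^{-2(s-1)/(2s+1)}$ by thresholding in a frame selected from the data, and asked whether a fixed frame could do as well.

We show that it can, if reconstruction uses a fixed noncanonical dual frame, and we determine the cost. Up to arbitrarily small powers of $N$, the best mean-squared error of coefficientwise shrinkage with $KN$ atoms, $1\le K\le N$, is
$$\max\{(KN)^{-1/2},\ N^{-2(s-1)/(2s+1)}\}.$$
The same formula holds for tight frames of unlimited size whose dual has norm at most $K$. One explicit chirplet frame, with a smooth thresholding rule, attains both bounds. Hard thresholding in a frame of polynomial size attains the second within logarithmic factors. For $s=3$, the critical size is $N^{8/7}$ and the critical norm is $N^{1/7}$. The lower bound on size needs no stability assumption, and it also applies to best-frame selection.

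**Keywords.** Chirps, Minimax Estimation, Thresholding, Dual Frames, Ridge Functions, Strichartz Inequality.

## 1 Introduction

Suppose we observe
$$y_n=f(n/N)+z_n,\qquad n=0,\dots,N-1,$$
where the $z_n$ are independent circular complex Gaussians with $E|z_n|^2=1$. We identify $f$ with its samples and write $\|\cdot\|$ for the Euclidean norm. Performance is measured by $MSE(\hat f,f)=N^{-1}E\|\hat f-f\|^2$.

### 1.1 Classes of Chirps

Let $\text{Hölder}^s(R)$ consist of the real functions on $[0,1]$ that are bounded by $R$ and whose derivative of order $m=\lceil s\rceil-1$ is $(s-m)$-Hölder with constant $R$. We fix $s\in[2,3]$ and $R\ge3$, and work with the class introduced in [4],
$$\mathcal F=\{Ae^{iN\varphi}:\ A,\varphi\in\text{Hölder}^s(R),\ |\varphi'|\le\pi\}.$$
By [4, Theorem 3.1], every estimator obeys
$$\sup_{\mathcal F}MSE(\hat f,f)\ge cN^{-2(s-1)/(2s+1)}.\tag{1.1}$$
Candès comes within a logarithm of this bound, without knowing $s$, by searching a library of tight frames built from $O(N^{4/3})$ chirplets.

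### 1.2 The Challenge

Section 8.2 of [4] asks whether a fixed basis or tight frame can replace the search. We write frames as matrices whose columns are the atoms. A frame $\Phi$ is tight if $\Phi\Phi^*=I$, and $\Psi$ is a dual of $\Phi$ if $\Psi\Phi^*=I$. A thresholding estimator has the form
$$\hat f=\Psi\,\eta(\Phi^*y),\tag{1.2}$$
where $\eta$ acts on each coefficient separately.

For a tight frame the canonical choice is $\Psi=\Phi$. A redundant frame has many other duals. They agree on unaltered coefficients, but they differ once the coefficients have been thresholded. For chirps, this difference changes the rate of convergence.

### 1.3 Optimal Behavior

For $1\le K\le N$, put
$$\mathcal R(N,K)=\max\{(KN)^{-1/2},\ N^{-2(s-1)/(2s+1)}\}.$$
We prove that shrinkage estimators (1.2) have worst-case error at least $c\mathcal R(N,K)$ under either of two restrictions:

- $\Phi$ has at most $KN$ atoms;
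- $\|\Phi\|\,\|\Psi\|\le K$.

We then construct an estimator that meets both restrictions and this error, each within a factor $N^\epsilon$.

With the canonical dual, therefore, no tight frame improves on $N^{-1/2}$, and this falls short of the minimax rate when $s>5/2$. The gap is closed by a frame whose redundancy and dual norm are both about $N^{(2s-5)/(2s+1)}$. No smaller power suffices for either quantity.

### 1.4 Earlier Work

The closest work is [4]. Its successors [5, 11] also search over chirplets. Donoho [8] relates optimal thresholding in a fixed basis to unconditional bases, and Dahlke, Heuer, Holzmann and Tafo [6] prove the optimality of Gabor thresholding over modulation spaces. Denoising in general frames is studied in [7, 10], and noncanonical duals are used to reduce quantization error in [3].

Several of our tools are borrowed. Reading frequency and chirp rate from ratios of windowed transforms is the principle of reassignment and second-order synchrosqueezing [1, 14]. Building polynomials from finite differences of ridge functions follows Mhaskar [12], and the Fourier representation in Section 4.4 follows Barron [2]. The lower bounds use discrete versions of the inequality of Strichartz [15] and of the bilinear argument of Fefferman [9], which we prove directly. Bounding size by the dimension of a space of derivatives is in the spirit of Nisan and Wigderson [13].

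### 1.5 Organization of the Paper

Section 2 introduces the chirplets and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds. Constants $c,C>0$ may depend on $s$, $R$ and, where it occurs, $\epsilon$. We take $N$ large in terms of these parameters. Inner products are linear in the first argument.

## 2 Gaussian Chirplets

### 2.1 A Partition of the Samples

Set $T=\lceil\log N\rceil$ and $L=\lfloor1/\mathcal R(N,K)\rfloor$, so that
$$L^2\le KN,\qquad L\le N^{2(s-1)/(2s+1)}\le N^{4/7}.\tag{2.1}$$
Let $\lambda$ be an integer with $T^{10}\le\lambda\le N^{1/10}$, to be chosen later.

Starting from the sample $T\lambda^2$, form consecutive intervals $I=[n_I,n_I+\ell)$ of length
$$\ell=\ell_I=\min\big\{L,\ \lfloor\min(n_I,N-1-n_I)/T\rfloor\big\},$$
for as long as $N-1-n_I\ge T\lambda^2$. Each interval has $\ell\ge\lambda^2$, and at most $2T\lambda^2$ samples remain uncovered. Near the endpoints the lengths change geometrically, so only $O(T^2)$ intervals are shorter than $L$. There are $O(N/L)$ intervals in all.

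The enlarged interval $\tilde I=\{n:|n-n_I|\le T\ell\}$ consists of $P=2T\ell+1$ samples. Each sample lies in $O(T^2)$ enlarged intervals.

### 2.2 Analysis and Synthesis

A *cell* is a triple $v=(I,a,b)$ with
$$a\in\{2\pi\ell k/P:\ 0\le k<P\},\qquad b\in\lambda^{-1}\mathbb Z,\quad |b|\le R'\ell^2/N+\lambda,$$
where $R'$ bounds $|\varphi''|$ on $\text{Hölder}^s(R)$. There are $O(\lambda^2K)$ values of $b$ for each interval, and $O(T\lambda^2KN)$ cells in all.

With $\tau=(n-n_I)/\ell$, define
$$g_v^k(n)=\ell^{-1/2}\tau^ke^{-\tau^2/2}e^{i(a\tau+b\tau^2/2)}1_{\tilde I}(n),\qquad k=0,1,2,$$
$$\phi_v(n)=P^{-1}\ell^{1/2}e^{\tau^2/2}e^{i(a\tau+b\tau^2/2)}1_I(n).$$
Then $\|g_v^k\|\le C$ and $\|\phi_v\|\le1$. For fixed $I$ and $b$, discrete Fourier inversion gives
$$\sum_a\langle x,g_v^0\rangle\phi_v=x1_I.\tag{2.2}$$

The data attached to a cell are the three coefficients $u=u(v)=(\langle y,g_v^k\rangle)_{k=0,1,2}$. For $w\in\mathbb C^3$ put $g_v^w=\sum_k\bar w_kg_v^k$, so that $\langle y,g_v^w\rangle=w\cdot u:=\sum_kw_ku_k$.

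If $\|w\|\le2$, the sum of $g_v^w(g_v^w)^*$ over $a$ is a diagonal matrix bounded by $CT1_{\tilde I}$. The same sum for $\phi_v$ is diagonal and bounded by $1_I$. Hence the following two matrices are diagonal, with
$$\Big\|\sum_vg_v^w(g_v^w)^*\Big\|\le CT^3\lambda^2K,\qquad \Big\|\sum_v\phi_v\phi_v^*\Big\|\le C\lambda^2K.\tag{2.3}$$

### 2.3 Tight Frames

We obtain tightness and exact reconstruction by adding spikes to the chirplets.

**Lemma 2.1** *Let $G,H$ be matrices of the same shape, with $GG^*$ diagonal and of norm at most $1/2$. Put $S=(I-GG^*)^{1/2}$. Form $\Phi$ by appending $p$ copies of $S/\sqrt p$ to $G$, and form $\Psi$ by appending $p$ copies of $(I-HG^*)S^{-1}/\sqrt p$ to $H$. Then $\Phi$ is tight, $\Psi$ is a dual, and $\|\Psi\|\le2\|H\|+2$. The added coefficients of $y$ have modulus at most $\|y\|_\infty/\sqrt p$.*

**Proof.** The two identities follow by multiplication. The bounds hold because $S$ is diagonal with entries in $[2^{-1/2},1]$. ∎

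## 3 Main Results

### 3.1 Thresholding in a Fixed Frame

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. We use two rules:
$$\eta^{\rm hard}_t(x)=x1_{\{|x|>t\}},\qquad \eta^{\rm smooth}_t(x)=x\,\chi(|x|/t)\min\Big\{1,\frac{\log^2(|x|/t)}{\log^2N}\Big\}.$$
Both discard coefficients of modulus at most $t$. Both multiply the others by a gain in $[0,1]$ that is nondecreasing in $|x|$. In the next two theorems, $\Phi$, $\Psi$ and $t$ do not depend on the data.

**Theorem 3.1** *Let $\epsilon>0$, let $N$ be large, and let $1\le K\le N$. There are a tight frame $\Phi$ with at most $KN^{1+\epsilon}$ atoms, a dual $\Psi$ with $\|\Psi\|\le KN^\epsilon$, and a threshold $t$ such that $\hat f=\Psi\eta_t^{\rm smooth}(\Phi^*y)$ obeys*
$$\sup_{\mathcal F}MSE(\hat f,f)\le N^\epsilon\,\mathcal R(N,K).$$

**Theorem 3.2** *Let $N$ be large and let $1\le K\le N$. There are a tight frame $\Phi$ with at most $N^C$ atoms, a dual $\Psi$ with $\|\Psi\|\le K\log^CN$, and a threshold $t$ such that $\hat f=\Psi\eta_t^{\rm hard}(\Phi^*y)$ obeys*
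$$\sup_{\mathcal F}MSE(\hat f,f)\le \log^CN\cdot\mathcal R(N,K).$$

### 3.2 Limits of Performance

Call an estimator *coefficientwise* if
$$\hat f=h_0+\sum_{j=1}^M\eta_j(\langle y,g_j\rangle)h_j,\tag{3.1}$$
where the vectors are fixed and the $\eta_j:\mathbb C\to\mathbb C$ are measurable with $|\eta_j(x)|\le|x|$. Its *size* is $M$ and its *weight* is $W=\sum_{j\ge1}\|g_j\|\|h_j\|$. No frame or reconstruction property is assumed.

For the estimator (1.2), Cauchy–Schwarz gives $W\le N\|\Phi\|\|\Psi\|$. The definition also includes networks with one hidden layer and a 1-Lipschitz activation, for which $M$ is the width.

**Theorem 3.3** *Every coefficientwise estimator with $M\le KN$ or $W\le KN$ obeys*
$$\sup_{\mathcal F}MSE(\hat f,f)\ge c\,\mathcal R(N,K).$$

Now take a finite library of tight frames and any $t>0$. The *best-frame estimator* of [4, Section 3.2] selects the frame that minimizes $\sum_j\min(|\langle y,g_j\rangle|^2,t^2)$. It applies $\eta_t^{\rm hard}$ in that frame and reconstructs canonically.

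**Theorem 3.4** *If the library has at most $KN$ distinct atoms, the best-frame estimator obeys the lower bound of Theorem 3.3.*

### 3.3 Discussion

For $s=3$, Theorem 3.1 gives error $N^{-4/7+\epsilon}$ with $N^{8/7+\epsilon}$ atoms, compared with the $O(N^{4/3})$ atoms of [4]. Theorems 3.3 and 3.4 show that the exponent $8/7$ cannot be lowered, with or without a search. More generally, when $s$ is known, the search gains no power of $N$ over a fixed frame of the same size.

Our frames depend on $s$ and $R$, so they do not share the adaptivity of [4]. We also make no claim that their coefficients are sparse. They work through cancellation among the retained terms.

## 4 Upper Bounds

### 4.1 Analysis of Demodulated Chirps

Fix $f\in\mathcal F$ and an interval $I$. Taylor expansion at $n_I/N$ gives a linear chirp
$$f^\circ_n=\beta e^{i(a^*\tau+b^*\tau^2/2)},\qquad|\beta|\le R,\quad|b^*|\le R'\ell^2/N,$$
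where we take $b^*=0$ if $s=2$. By (2.1),
$$|f_n-f_n^\circ|\le C\big(|\tau|\ell/N+N|\tau\ell/N|^s\big)\le C\ell^{-1/2}(1+|\tau|^3).\tag{4.1}$$

For a cell $(I,a,b)$, let $\alpha\in[-\pi\ell,\pi\ell]$ be congruent to $a^*-a$ modulo $2\pi\ell$, and put $\zeta=1-i(b^*-b)$. Define
$$u_k^\circ=\beta\sqrt\ell\int_{\mathbb R}\tau^ke^{-\zeta\tau^2/2+i\alpha\tau}\,d\tau.$$
These Gaussian integrals satisfy
$$|u_0^\circ|=|\beta|\sqrt{2\pi\ell/|\zeta|}\,e^{-\alpha^2/(2|\zeta|^2)},\qquad u_1^\circ=\frac{i\alpha}\zeta u_0^\circ,\qquad u_2^\circ=\Big(\frac1\zeta-\frac{\alpha^2}{\zeta^2}\Big)u_0^\circ.\tag{4.2}$$
Since $|\zeta|\le\ell/T$, Poisson summation and the Gaussian tail beyond $|\tau|=T$ give
$$\langle f^\circ,g_v^k\rangle=u_k^\circ+O(N^{-10}).\tag{4.3}$$

The construction rests on the function
$$q(u)=\frac{u_0u_2-u_1^2}{u_0^2}.$$
By (4.2), $q(u^\circ)=1/\zeta$ whenever $\beta\ne0$. Thus $q$ measures the mismatch in chirp rate, whatever the amplitude and frequency.

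Call a cell *near* if $|\alpha|\le T|\zeta|$, and *far* otherwise. For given $I$ and $b$ there are at most $CT^2|\zeta|$ near cells. At a near cell $\|u^\circ\|\le CT^2|u_0^\circ|$, and at a far cell $\|u^\circ\|\le N^{-10}$.

Let $\mathcal E$ be the event that all $|z_n|$ and all $|\langle z,g_v^k\rangle|$ are at most $T$. Its complement has probability at most $N^3e^{-cT^2}$.

**Lemma 4.1** *On $\mathcal E$, every cell obeys*
$$\|u-u^\circ\|\le CT,\qquad\|u\|\le CT^2(|u_0|+T),\qquad\|u\|\le\sqrt N.$$
*If $|u_0|\ge\lambda$, then the cell is near and $|q(u)-1/\zeta|\le CT^5/|u_0|$.*

**Proof.** The first bound follows from (4.1) and (4.3). The next two follow from it, the bounds on $u^\circ$ above, and $\|u^\circ\|\le C\sqrt\ell$.

If $|u_0|\ge\lambda$, then $|u_0^\circ|\ge|u_0|/2$, so the cell is near. The ratios $u_k/u_0$ and $u_k^\circ/u_0^\circ$ are then $O(T^2)$, and they differ by $O(T^3/|u_0|)$. Since $q=u_2/u_0-(u_1/u_0)^2$, the last claim follows. ∎

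### 4.2 Risk Calculations

We will average the reconstructions (2.2) over $b$, with weights concentrated near $b^*$. The next lemma says how accurately those weights must be produced.

**Lemma 4.2** *Let $\psi$ be a fixed bounded function such that, for each $I$,*
$$\lambda^{-1}\sum_b\psi(b^*-b)=1+O(N^{-1}).\tag{4.4}$$
*Let $Q:\mathbb C^3\to\mathbb C$ vanish when $|u_0|\le\lambda$. Suppose that on $\mathcal E$ every near cell obeys*
$$|Q(u)-\psi(b^*-b)u_0^\circ|\le C\lambda|\zeta|^{-3},\tag{4.5}$$
*and that a function $\tilde Q$ obeys $|\tilde Q(u)-Q(u)|\le N^{-10}$ at every cell. Then on $\mathcal E$, the vector*
$$\tilde f=\lambda^{-1}\sum_v\tilde Q(u(v))\phi_v\tag{4.6}$$
*satisfies $N^{-1}\|\tilde f-f\|^2\le CT^4\lambda^2/L$.*

**Proof.** Fix $I$. By (2.2), (4.1), (4.3) and (4.4), the vector $\lambda^{-1}\sum_{a,b}\psi(b^*-b)u_0^\circ\phi_v$ is within $O(1)$ of $f1_I$.

Now replace its coefficients $\psi(b^*-b)u_0^\circ$ by $\tilde Q(u)$. There are fewer than $N^3$ cells, so the far cells and the errors $\tilde Q-Q$ contribute $O(1)$. The near cells contribute at most
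$$\lambda^{-1}\sum_bCT^2|\zeta|\cdot\lambda|\zeta|^{-3}=CT^2\sum_b\frac1{1+(b^*-b)^2}\le CT^2\lambda.$$
Square this bound and sum over the $O(N/L)$ intervals. The uncovered samples add at most $2R^2T\lambda^2$. ∎

In both proofs below, $\hat f=\tilde f$ on $\mathcal E$. Off $\mathcal E$ we have $\|\hat f\|\le\|\Psi\|\|y\|$, with $\|\Psi\|$ polynomial in $N$. By Cauchy–Schwarz, that event contributes negligibly, and so
$$\sup_{\mathcal F}MSE(\hat f,f)\le CT^4\lambda^2\,\mathcal R(N,K).\tag{4.7}$$

### 4.3 Proof of Theorem 3.1

Let $\delta=\min(\epsilon/3,1/20)$ and $\lambda=\lceil N^\delta\rceil$. Fix an integer $d$ with $\delta(2d-1)\ge4$. Take $\psi(b)=c_d(1+b^2)^{-d}$, with $c_d$ chosen so that $\int\psi=1$.

By Poisson summation, the sum in (4.4) taken over all of $\lambda^{-1}\mathbb Z$ is $1+O(\lambda^{-k})$ for every $k$. The omitted values have $|b-b^*|>\lambda$ and contribute $O(\lambda^{1-2d})$. Hence (4.4) holds.

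*Step 1: the weights.* Put $\sigma(x)=x\chi(|x|/\lambda)\log^2(|x|/\lambda)$. This function is smooth, and for $|x|\le N$,
$$\sigma(x)=\log^2N\cdot\eta^{\rm smooth}_\lambda(x),\qquad|\nabla^k\sigma(x)|\le C_kT^2(1+|x|)^{1-k}.\tag{4.8}$$
Let $\partial,\bar\partial$ be the Wirtinger derivatives. In the region $|x|>2\lambda$, expand $\sigma$ using $2\log|x|=\log x+\log\bar x$. The operator $(\partial\bar\partial)^{2d}$ annihilates every term except $\frac12x\log x\log\bar x$. Therefore
$$(\partial\bar\partial)^{2d}\sigma(x)=c_d'\,x|x|^{-4d},\qquad c_d'=-\tfrac12(2d-2)!\,(2d-1)!.$$
Define
$$Q(u)=\frac{c_d}{c_d'}\,\big((\partial\bar\partial)^{2d}\sigma\big)(u_0)\,|u_0u_2-u_1^2|^{2d}.$$
This vanishes for $|u_0|\le\lambda$, and it equals $c_du_0|q(u)|^{2d}$ for $|u_0|\ge2\lambda$. In between, its modulus is at most $C\lambda|q(u)|^{2d}$.

To verify (4.5), put $\theta=|\zeta|^{-1}+CT^5/\lambda\le2$, and note that $\psi(b^*-b)=c_d|\zeta|^{-2d}$. If $|u_0|\ge2\lambda$, Lemma 4.1 bounds the left side of (4.5) by $CT^5\theta^{2d-1}$. If $|u_0|<2\lambda$, each of its two terms is at most $C\lambda\theta^{2d}$. Finally, our choice of $d$ gives
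$$\theta^{2d-1}\le C(|\zeta|^{-3}+N^{-3})\le C|\zeta|^{-3}.$$
This proves (4.5).

*Step 2: the weights as a combination of thresholded coefficients.* Consider the operator in $w\in\mathbb C^3$,
$$\mathcal D=(\partial_{w_0}\partial_{w_2}-\partial_{w_1}^2)^d(\bar\partial_{w_0}\bar\partial_{w_2}-\bar\partial_{w_1}^2)^d.$$
It is homogeneous of order $4d$, and the chain rule gives
$$Q(u)=\frac{c_d}{c_d'}\,\mathcal D\big[\sigma(u_0+w\cdot u)\big]\Big|_{w=0}.\tag{4.9}$$

We replace $\mathcal D$ by a finite difference. Put $\kappa=\lambda^{-1/(4d)}$, and fix an integer $k$, independent of $N$, with $\kappa^{k-4d}\le N^{-12}$. Evaluations at points of the unit ball span the dual of the space of polynomials in $(w,\bar w)$ of degree less than $k$. So there are finitely many points $w_\nu$ in that ball and numbers $\gamma_\nu$, all independent of $N$, such that
$$\sum_\nu\gamma_\nu p(w_\nu)=(c_d/c_d')\,\mathcal Dp(0)$$
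for every such polynomial $p$. Set
$$\tilde Q(u)=\kappa^{-4d}\sum_\nu\gamma_\nu\,\sigma(u_0+\kappa w_\nu\cdot u).$$
On $\mathcal E$, Lemma 4.1 gives $\kappa\|u\|\le(1+|u_0|)/2$. Taylor's theorem, (4.8) and (4.9) then yield
$$|\tilde Q(u)-Q(u)|\le C\kappa^{k-4d}\,T^2\,\|u\|^k(1+|u_0|)^{1-k}\le CN^{-12}T^{3k+2}\sqrt N\le N^{-10}.$$
Thus Lemma 4.2 applies.

*Step 3: the frames.* Let $w_\nu'=(1,0,0)+\kappa w_\nu$, and let $\Lambda=CT^3\lambda^2K$ with $C$ large. Let $G$ and $H$ have the respective columns
$$\Lambda^{-1/2}g_v^{w_\nu'}\qquad\text{and}\qquad\Lambda^{1/2}\gamma_\nu\log^2N\cdot\phi_v,$$
indexed by $(v,\nu)$, and put $t=\lambda/\sqrt\Lambda$. Since $\kappa^{-4d}=\lambda$, on $\mathcal E$ the vector $H\eta_t^{\rm smooth}(G^*y)$ is exactly (4.6).

By (2.3), $GG^*$ is diagonal with norm at most $1/2$, and $\|H\|\le CT^4\lambda^2K$. Apply Lemma 2.1 with $p=\lceil\Lambda\rceil$. On $\mathcal E$ the added coefficients have modulus at most $(R+T)/\sqrt\Lambda\le t$, so they are discarded.

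The resulting frame has $O(T^3\lambda^2KN)$ atoms, and $\|\Psi\|\le CT^4\lambda^2K$. Together with (4.7) and $2\delta<\epsilon$, this proves the theorem. ∎

### 4.4 Proof of Theorem 3.2

Take $\lambda=T^{10}$. Let $\psi$ be smooth and supported in $[-1,1]$, with integer translates summing to one. Since $\lambda$ is an integer, (4.4) holds with no error.

*Step 1: the weights.* Let $\Gamma(q)$ be the product of $\psi(-\operatorname{Im}(1/q))$ with a smooth radial cutoff that equals one for $1/2\le|q|\le1$ and vanishes outside $1/4\le|q|\le2$. Then $\Gamma(1/\zeta)=\psi(b^*-b)$. Define
$$Q_0(u)=u_0\,\big[\chi(|u_0|)-\chi(|u_0|/2)\big]\,\Gamma(q(u))\,\Big[1-\chi\Big(\frac{\|u\|}{T^3|u_0|}\Big)\Big],$$
$$Q(u)=\sum_{0\le j\le\log_2N}2^j\lambda\,Q_0\big(u/(2^j\lambda)\big).$$
The sum telescopes. By Lemma 4.1, on $\mathcal E$ it equals $u_0\chi(|u_0|/\lambda)\Gamma(q(u))$.

If $|\zeta|\ge5$, both terms on the left of (4.5) vanish, because $|q(u)|<1/4$ whenever $|u_0|\ge\lambda$. If $|\zeta|<5$, their difference is $O(T^5)$ for $|u_0|\ge2\lambda$ and $O(\lambda)$ otherwise. So (4.5) holds.

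*Step 2: reduction to hard thresholds.* The function $Q_0$ is smooth and supported in the ball of radius $8T^3$. Its derivatives of order at most ten are bounded by $T^C$. Hence
$$Q_0(u)=\int_{\mathbb C^3}e^{i\operatorname{Re}(w\cdot u)}\mu(w)\,dw,\qquad\int(1+\|w\|)^2|\mu(w)|\,dw\le T^C.$$
We have $Q_0(u)=e^{-i\vartheta}Q_0(e^{i\vartheta}u)$ for all $\vartheta$. Also $\int w\,\mu(w)\,dw=0$, because $Q_0$ vanishes near the origin. Averaging over $\vartheta$ therefore gives
$$Q_0(u)=i\int(w\cdot u)\,\rho(|w\cdot u|)\,\mu(w)\,dw,\qquad\rho(x)=\frac{J_1(x)}x-\frac12,$$
where $J_k$ denotes the Bessel function. Here $\rho(0)=0$, and $\rho'(x)=-J_2(x)/x$ is bounded and integrable. The map $x\mapsto x\rho(|x|)$ is Lipschitz on $\mathbb C$.

We discretize this integral in three ways:

- restrict it to $N^{-20}\le\|w\|\le N^{20}$;
- hold $w$ constant on pieces of diameter $N^{-20}$;
- replace $\rho$ by the step function that takes its left endpoint value on each interval of the grid $N^{-20}\mathbb Z\cap[0,N^{20}]$ and is constant afterwards.

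For $\|u\|\le N$ the total error is $O(T^CN^{-19})$. The step function vanishes near zero and has variation at most $\int|\rho'|$. Each of its jumps is a hard threshold. Rescaling and summing over $j$, we obtain
$$\tilde Q(u)=\sum_\nu\omega_\nu\,\eta^{\rm hard}_{t_\nu}(w_\nu\cdot u),\qquad\|w_\nu\|=1,\qquad\sum_\nu|\omega_\nu|\le\Omega:=T^C,$$
with $|\tilde Q-Q|\le N^{-11}$ for $\|u\|\le N$.

This sum has polynomially many terms. After we delete those whose weights are below a sufficiently small power of $N$, the error is still at most $N^{-10}$, and all $t_\nu$ and $|\omega_\nu|$ lie in $[N^{-C},N^C]$. Thus Lemma 4.2 applies.

*Step 3: the frames.* With $\Lambda=CT^3\lambda^2K\Omega$, take the analysis and synthesis vectors
$$g=(|\omega_\nu|/\Lambda)^{1/2}g_v^{w_\nu},\qquad h=\lambda^{-1}\omega_\nu(\Lambda/|\omega_\nu|)^{1/2}\phi_v.$$
Thresholding at $t_\nu'=t_\nu(|\omega_\nu|/\Lambda)^{1/2}$ produces (4.6).

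To obtain a common threshold, let $t=\min_\nu t_\nu'$ and $k_\nu=\lfloor(t_\nu'/t)^2\rfloor$. Replace each pair $(g,h)$ by $k_\nu$ copies of
$$\big(tg/t_\nu',\ \ t_\nu'h/(k_\nu t)\big).$$
Thresholding at $t$ now gives the same estimator. The contribution of each pair to $GG^*$ does not increase, and its contribution to $HH^*$ at most doubles. By (2.3), $GG^*$ is diagonal with norm at most $1/2$, and $\|H\|\le CT^2\lambda\Omega K$.

Finally, apply Lemma 2.1 with $p=\lceil(R+T)^2/t^2\rceil$. The added coefficients are discarded on $\mathcal E$, and the size remains polynomial. The risk bound is (4.7). ∎

## 5 Lower Bounds

Put $r=\sup_{\mathcal F}E\|\hat f-f\|^2$. In view of (1.1), it suffices to prove $r\ge c\sqrt{N/K}$. We may assume that $0<r\le c_0N$ for a small absolute constant $c_0$.

### 5.1 Random Linear Chirps

Let
$$e_n=N^{-1/2}e^{i(an+bn^2/N)},$$
and let $\operatorname{Ave}$ denote the average over $(a,b)\in[-1,1]^2$. Because $R\ge3$, the signal $\xi e$ belongs to $\mathcal F$ for every complex $\xi$ with $|\xi|\le\sqrt N$. We write $\|\cdot\|_F$ for the Frobenius norm.

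**Lemma 5.1** *For every $g\in\mathbb C^N$,*
$$\operatorname{Ave}|\langle e,g\rangle|^2\le CN^{-1}\|g\|^2,\qquad\operatorname{Ave}|\langle e,g\rangle|^6\le CN^{-2}\|g\|^6.\tag{5.1}$$
*If $P_V$ is the orthogonal projection onto a complex space $V$ of $N\times N$ matrices of dimension at most $M$, then*
$$\operatorname{Ave}\|P_V(ee^*)\|_F^2\le C\sqrt M/N.\tag{5.2}$$

**Proof.** Suppose each unit square contains at most $D$ of the frequencies $\omega_j\in\mathbb R^2$, counted with multiplicity. Majorizing the uniform density by a Gaussian and applying Schur's test gives
$$\operatorname{Ave}\Big|\sum_jc_je^{i\omega_j\cdot(a,b)}\Big|^2\le CD\sum_j|c_j|^2.\tag{5.3}$$
The frequencies $(n,n^2/N)$ have $D\le2$, which gives the first bound in (5.1).

The frequencies of $\langle e,g\rangle^3$ are $(\sum n_j,\sum n_j^2/N)$, indexed by triples. A unit square confines the triple to at most two planes $\sum n_j=\text{const}$. Within each plane it confines the triple to an annulus of area at most $\pi N$ and radius $O(N)$. The unit neighborhood of this annulus has area $O(N)$, so $D=O(N)$. This gives the second bound.

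For (5.2), we may assume $1\le M\le N^2$. The entries of $ee^*$ with $|n-n'|<\sqrt M$ have total squared modulus at most $3\sqrt M/N$. Let $X$ be the matrix of the remaining entries. Their frequencies are
$$\big(n-n',\ (n-n')(n+n')/N\big),$$
and these have $D\le CN/\sqrt M$. By (5.3), $\operatorname{Ave}|\langle X,B\rangle|^2\le C/(N\sqrt M)$ whenever $\|B\|_F=1$. Summing over an orthonormal basis of $V$ finishes the proof. ∎

### 5.2 The Mean of an Estimator

The function $F(x)=E\hat f(x+z)$ is smooth. Differentiating the Gaussian density gives $DF(x)v=J(x)v+J'(x)\bar v$, where
$$J(x)=E[(\hat f(x+z)-x)z^*],\qquad J'(x)=E[(\hat f(x+z)-x)z^{\mathsf T}].$$
The variables $z_n,\bar z_n$ are orthonormal. So for $x\in\mathcal F$, the inequalities of Jensen and Bessel give
$$\|F(x)-x\|^2\le r,\qquad\|J(x)\|_F^2+\|J'(x)\|_F^2\le r.\tag{5.4}$$

For the estimator (3.1), rescale so that $\|g_j\|=1$. This preserves $M$, $W$ and the condition on $\eta_j$. Then
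$$F(x)=h_0+\sum_jm_j(\langle x,g_j\rangle)h_j,\qquad m_j(\xi)=E\eta_j(\xi+z_0).\tag{5.5}$$

### 5.3 Proof of Theorem 3.3

*The weight.* We show that an estimator of small weight must have a large linear part, which (5.4) forbids.

We have $|m_j(\xi)|\le|\xi|+1$. On $|\xi|\le2$, the derivatives of $m_j$ of order at most five are bounded by an absolute constant. Let a superscript $o$ denote the odd part of a function. Then for all $\xi\in\mathbb C$,
$$|8m_j^o(\xi)-m_j^o(2\xi)-6Dm_j(0)\xi|\le C|\xi|^5.\tag{5.6}$$
For $|\xi|\le1$ this is Taylor's theorem, since the cubic terms cancel. For $|\xi|>1$ it follows from the linear growth of $m_j$.

Take $\gamma=3\sqrt r$. Applying (5.4) at $\pm\gamma e$ and $\pm2\gamma e$ gives
$$\|8F^o(\gamma e)-F^o(2\gamma e)-6\gamma e\|\le9\sqrt r=3\gamma.$$
Pair this vector with $e$, use (5.5) and (5.6), and divide by $\gamma$:
$$3\le6\|DF(0)e\|+C\gamma^4\sum_j|\langle e,g_j\rangle|^5|\langle e,h_j\rangle|.$$
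By (5.1) and (5.4), $\operatorname{Ave}\|DF(0)e\|\le C\sqrt{r/N}\le1/6$. By Hölder's inequality and (5.1), the average of the sum is at most $CW/N^2$. Hence $r^2W\ge cN^2$, which is the claim when $W\le KN$.

*The size.* By (5.5), every $J(x)$ lies in $V=\operatorname{span}\{h_jg_j^*\}$, which has dimension at most $M$.

Fix $e$ and put $U(\xi)=\langle F(\xi e),e\rangle$, so that $\partial U(\xi)=\langle J(\xi e)e,e\rangle$. With $\gamma=2\sqrt r$, Green's formula gives
$$\frac1{\pi\gamma^2}\int_{|\xi|\le\gamma}\partial U=\frac1{2\pi\gamma}\int_0^{2\pi}U(\gamma e^{i\vartheta})e^{-i\vartheta}\,d\vartheta.$$
By (5.4), the right side is within $1/2$ of $1$. So $|\langle J(\xi e)e,e\rangle|\ge1/2$ for some $\xi$ in the disc.

Since $J(\xi e)\in V$ and $\|J(\xi e)\|_F\le\sqrt r$, it follows that $\|P_V(ee^*)\|_F^2\ge1/(4r)$. This holds for every $e$, so (5.2) gives $r\ge cN/\sqrt M$. ∎

### 5.4 Proof of Theorem 3.4

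Let $V$ be the span of the matrices $gg^*$ over the atoms $g$ of the library. To each subset $S$ of a frame in the library, attach the matrix $B_S=\sum_{j\in S}g_jg_j^*$. It lies in $V$ and satisfies $0\preceq B_S\preceq I$. The estimator is $\hat f=B(y)y$, where $B(y)$ attains the maximum in
$$\Theta(y)=\max_S\big(\langle B_Sy,y\rangle-t^2|S|\big).$$
Thus $\Theta$ is convex and $\hat f=\frac12\nabla\Theta$ almost everywhere. Using the maximizer at $y$ as a competitor at $y\pm v$ gives
$$\Theta(y+v)+\Theta(y-v)-2\Theta(y)\ge2\langle B(y)v,v\rangle.$$

Let $f=\sqrt Ne$ and $\bar B=EB(f+z)$. Taking expectations and scaling $v$ to zero gives $\operatorname{Re}\langle DF(f)v,v\rangle\ge\langle\bar Bv,v\rangle$. Adding the same inequality for $iv$ removes $J'$, so that $\operatorname{Re}\langle J(f)v,v\rangle\ge\langle\bar Bv,v\rangle$. Since $\bar B\succeq0$,
$$\|\bar B\|_F^2\le\operatorname{Re}\operatorname{tr}(J(f)\bar B)\le\sqrt r\,\|\bar B\|_F.$$

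On the other hand, $|\langle B(y)y,f\rangle|\le\|y\|\langle B(y)f,f\rangle^{1/2}$ and $E\|y\|^2=2N$. Therefore
$$N/2\le|\langle F(f),f\rangle|\le\big(2N\langle\bar Bf,f\rangle\big)^{1/2},$$
which means $\langle\bar Be,e\rangle\ge1/8$. As $\bar B\in V$ and $\|\bar B\|_F\le\sqrt r$, we get $\|P_V(ee^*)\|_F^2\ge1/(64r)$ for every $e$. Now (5.2) completes the proof. ∎

## 6 Discussion

For complex chirps of known regularity $s\in[2,3]$, the results above determine the exponents of risk, size and dual norm for fixed coefficientwise procedures. The constants in the constructions are large, and the dual can amplify errors in stored coefficients by a factor $\|\Psi\|$. Theorem 3.3 shows that some polynomial amplification is unavoidable if a tight frame is to beat $N^{-1/2}$ by a power of $N$.

Three questions remain open. We do not know whether one frame of polynomial size can serve all $s\in[2,3]$ at once. We do not know whether hard thresholding can attain the size bound of Theorem 3.1. Nor do we know whether the factors $N^\epsilon$ in that theorem can all be replaced by logarithms.
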